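# MAX-△ TRANSITIVITY AND CONVEX DECOMPOSITION; THE CHVÁTAL RANK IS $n^{7/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

Bezdek and Harris proved that the max-△ transitive similarity relations on $n$ points coincide with the convex hull of the hard equivalence relations for $n=3$, and form a larger polytope for $n>3$. We determine, up to logarithmic factors, how many rounds of Chvátal–Gomory rounding lead from the larger polytope to the smaller: the number is $n^{7/2+o(1)}$. The same estimate holds for the passage from the metric polytope to the cut polytope. It also holds if max-△ transitivity is strengthened by requiring a convex decomposition on every set of $k$ points, for any $3\le k\le n/\log^3 n$.

*Key Words:* Chvátal rank, Clique partitioning polytope, Convex decompositions, Fuzzy relations, Metric polytope, Transitivity.

## 1. Introduction

Bezdek and Harris [1] enlarged Zadeh's class of similarity relations [2] to the polytope $\mathscr R_\triangle$ of max-△ transitive relations, and compared it with the convex hull of the set $\mathscr R_n$ of hard equivalence relations. Their Theorems 4.1 and 4.2 say that $\operatorname{conv}(\mathscr R_n)=\mathscr R_\triangle$ for $n=3$, and that $\operatorname{conv}(\mathscr R_n)$ is strictly smaller for $n>3$. The hull is now called the clique partitioning polytope. Many of its facets are known; see Grötschel and Wakabayashi [3] and Irmai *et al.* [4].

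Every inequality missing from $\mathscr R_\triangle$ can be deduced by repeatedly combining inequalities and rounding down (Chvátal [5], Schrijver [6]). The number of rounds needed to obtain them all is the *Chvátal rank*. In this language, the result of [1] is that the rank of $\mathscr R_\triangle$ is zero for $n=3$ and positive for $n>3$.

The best earlier estimates known to us are far apart. Chvátal *et al.* [7] proved a lower bound linear in $n$ for the closely related metric polytope. Eisenbrand and Schulz [8] proved the upper bound $O(d^2\log d)$ for polytopes in the $d$-dimensional unit cube, which here is $O(n^4\log n)$. Rothvoß and Sanità [9] attained rank $\Omega(d^2)$ with specially constructed relaxations of knapsack polytopes. Our main result is that, for absolute constants $C_1,C_2>0$ and all large $n$,

$$C_1\frac{n^{7/2}}{\log^{12}n}\le \operatorname{rk}(\mathscr R_\triangle)\le C_2\,n^{7/2}\log n. \tag{1}$$

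In terms of the dimension $d=\binom n2$, the rank is $d^{7/4+o(1)}$. We know of no earlier standard relaxation of a combinatorial problem whose rank was shown to be superlinear in its dimension.

Section 2 contains the definitions. In Section 3 we prove the upper bound by refining the scaling method of [8]. Section 4 gives two facts about the trace norm. In Section 5 we use secret sharing to construct a face of $\operatorname{conv}(\mathscr R_n)$. In Section 6 we show that rounding approaches this face slowly, and deduce (1) together with its extensions.

## 2. Relations, relaxations and rounding

A reflexive, symmetric fuzzy relation $R=[r_{ij}]$ on $X=\{1,\dots,n\}$, $n\ge3$, is regarded as a point of $[0,1]^d$. We write $w\cdot R=\sum_{i<j}w_{ij}r_{ij}$. Logarithms are to base 2. The max-△ transitive relations form the polytope

$$\mathscr R_\triangle=\{R\in[0,1]^d \mid r_{ij}+r_{jk}-r_{ik}\le1\ \text{ for all distinct } i,j,k\}. \tag{2}$$

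Its integer points are exactly the members of $\mathscr R_n$.

More generally, a *relaxation* will mean a rational polytope $P\subseteq[0,1]^d$ whose set $\mathscr S$ of integer points lies in $\mathscr R_n$ and contains every equivalence relation with at most two classes. The hull $\operatorname{conv}(\mathscr S)$ has dimension $d$, because the functions $1$ and $\sigma_i\sigma_j$ ($i<j$) are linearly independent on $\{\pm1\}^n$.

The *closure* of a rational polytope $Q$ is

$$Q'=\Big\{R \;\Big|\; w\cdot R\le\big\lfloor \max_{Y\in Q}w\cdot Y\big\rfloor\ \text{ for all } w\in\mathbb Z^d\Big\}, \tag{3}$$

with $\emptyset'=\emptyset$. Put $Q^{(0)}=Q$ and $Q^{(t+1)}=(Q^{(t)})'$. We use three standard facts [6, Chapter 23]. First, $Q'$ is a rational polytope contained in $Q$, with the same integer points. Second, some $Q^{(t)}$ is the convex hull of those points; the least such $t$ is the rank $\operatorname{rk}(Q)$. Third,

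$$\Psi'=Q'\cap\Psi\quad\text{for every face }\Psi\text{ of }Q. \tag{4}$$

**Example.** The relation used in [1] to show that the inclusion is proper has $r_{12}=0.3$, $r_{13}=0.6$, $r_{23}=0.7$, $r_{14}=r_{24}=0$ and $r_{34}=\beta\in(0,0.3]$. Add the three inequalities in (2) with $j=3$ to $-r_{12}-r_{14}-r_{24}\le0$, divide by two and round down. This gives

$$r_{13}+r_{23}+r_{34}-r_{12}-r_{14}-r_{24}\le1 .$$

For the given relation the left side is $1+\beta$, so one round removes it.

## 3. An upper bound for the rank

We begin with a step taken from the method of [8].

**Lemma 3.1.** *Let $Q\subseteq[0,1]^d$ be a rational polytope and $C$ a face of the cube. Let $C_0,C_1$ be obtained by fixing one free coordinate of $C$ at $0$ and at $1$. Let $w\in\mathbb Z^d$ and $\beta\in\mathbb Z$. If $w\cdot R\le\beta+1$ on $Q\cap C$, and $w\cdot R\le\beta$ on $Q\cap(C_0\cup C_1)$, then $w\cdot R\le\beta$ on $Q^{(2)}\cap C$.*

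**Proof.** The set $\Psi=\{R\in Q\cap C\mid w\cdot R=\beta+1\}$ is a possibly empty face of $Q$, on which the chosen coordinate lies strictly between $0$ and $1$. Hence $\Psi'=\emptyset$, and $Q'\cap\Psi=\emptyset$ by (4). Thus $w\cdot R<\beta+1$ on the face $Q'\cap C$ of $Q'$. Apply (3) and (4) to this face. □

The next lemma is where the structure of equivalence relations enters.

**Lemma 3.2.** *For every $w\in\mathbb Z^d$ there is an $e\in\{0,\pm1\}^d$ such that $e\equiv w\pmod 2$ and $|e\cdot R|\le n^{3/2}$ for all $R\in\mathscr R_n$.*

**Proof.** Put independent random signs at the odd coordinates of $w$, and zeros elsewhere. By Hoeffding's inequality, for each $Y\subseteq X$ the sum of the $e_{ij}$ over pairs in $Y$ exceeds $|Y|\sqrt n$ in absolute value with probability at most $2\exp(-n)$. Since $2^{n+1}\exp(-n)<1$, some choice avoids all these events. Now sum over the classes $Y$ of $R$. □

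**Theorem 3.3.** *Every relaxation $P$ satisfies $\operatorname{rk}(P)\le C_2n^{7/2}\log n$, where $C_2$ is an absolute constant.*

**Proof.** Say that $w$ is *settled* on a face $C$ of the cube at time $t$ if it has the same maximum on $P^{(t)}\cap C$ as on $\mathscr S\cap C$. The maximum over the empty set is $-\infty$. A settled vector remains settled, and every vector is settled on each vertex of the cube at time $0$.

(i) Let $w\in\{0,\pm1\}^d$, let $\dim C=k$, and let $j\ge0$ be an integer. If $w\cdot R\le d-j$ on $\mathscr S\cap C$, then the same inequality holds on $P^{(2k+2j)}\cap C$. This is clear when $j=0$ or $k=0$, and follows in general from Lemma 3.1 by induction on $j+k$.

If $\mathscr S\cap C\neq\emptyset$, choose $j\le 2d$ so that $d-j$ is the maximum there. Otherwise choose $j=2d+1$, which forces $P^{(2k+2j)}\cap C=\emptyset$. Thus all vectors in $\{0,\pm1\}^d$ are settled on all faces at time $t_0=6d+2$.

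(ii) Let $w\in\mathbb Z^d$ with $\|w\|_\infty\le2^J$, where $J\ge0$ is an integer. Define $w_0=w$ and $w_s=2w_{s+1}+e_s$, taking $e_s$ from Lemma 3.2. The $w_s$ are integer vectors with $\|w_s\|_\infty\le2^{J-s}$ for $s\le J$. Put $g=\lceil2n^{3/2}\rceil$. We claim that $w_s$ is settled on every $k$-dimensional face $C$ at time

$$t_0+2g(k+J-s). \tag{5}$$

This holds for $k=0$, and for $s=J$ by (i). In the other cases use induction on $k+J-s$, and let $t$ be the time (5) minus $2g$. At time $t$, the vector $w_{s+1}$ is settled on $C$, and $w_s$ is settled on two opposite facets $C_0,C_1$ of $C$.

If $\mathscr S\cap C$ is empty, so is $P^{(t)}\cap C$. Otherwise let $Y$ maximize $w_{s+1}$ on $\mathscr S\cap C$, and let $\alpha$ be the maximum of $w_s$ there. By (i), $e_s\cdot R\le n^{3/2}$ on $P^{(t)}$. Hence for $R\in P^{(t)}\cap C$,

$$w_s\cdot R\le2w_{s+1}\cdot Y+n^{3/2}\le w_s\cdot Y+2n^{3/2}\le\alpha+g .$$

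Applying Lemma 3.1 a total of $g$ times lowers the bound to $\alpha$. This proves the claim.

(iii) By Cramer's rule and Hadamard's inequality, each facet of a full-dimensional $0/1$ polytope in $\mathbb R^d$ has an integer normal with

$$\|w\|_\infty\le d^{d/2}. \tag{6}$$

Take $J=\lceil\frac d2\log d\rceil$, $k=d$ and $s=0$ in (5). Every facet inequality of $\operatorname{conv}(\mathscr S)$ then holds after $t_0+2g(d+J)=O(n^{7/2}\log n)$ rounds. □

## 4. Two facts about the trace norm

In this section matrices have size $m\times(m+1)$, with rows indexed modulo $m$ and columns modulo $m+1$. Put $N=m(m+1)$. The *trace norm* $\|G\|_*$ is the sum of the singular values of $G$. It is dual to the operator norm.

The first lemma uses the sine substitution of Krivine [10].

**Lemma 4.1.** *Let $f(x,y)$ be a polynomial of degree at most two which is non-negative on $\{0,1\}^m\times\{0,1\}^{m+1}$ and has mean $\bar f$ there. If $G_{ij}$ is the coefficient of $x_iy_j$, then $\|G\|_*\le8\bar f$.*

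**Proof.** Choose $O$ of operator norm at most $1$ with $\sum G_{ij}O_{ij}=-\|G\|_*$, and put $W_{ij}=\sin(\pi O_{ij}/4)$. An entrywise power of $O$ is a submatrix of a tensor power, so it has operator norm at most $1$. The sine series therefore gives $\|W\|\le\sinh(\pi/4)<1$.

Take a centered Gaussian vector with covariance $\begin{bmatrix}I&W\\W^T&I\end{bmatrix}$, and let $(x,y)$ record which coordinates are positive. Each of $x$ and $y$ is uniformly distributed, and

$$\mathbb E\,x_iy_j=\frac14+\frac{\arcsin W_{ij}}{2\pi}=\frac14+\frac{O_{ij}}8 .$$

Hence $0\le\mathbb E f=\bar f-\|G\|_*/8$. □

Define the shift $S$ by $(SG)_{ij}=G_{i+1,j+1}$. By the Chinese remainder theorem, it permutes the $N$ positions in a single cycle.

**Lemma 4.2.** *For all large $m$ there is a $0/1$ matrix $H$ such that*

$$\|pH-2G+SG\|_*>\frac{m^{3/2}}{\log m} \tag{7}$$

*for every integer matrix $G$ and every integer $p$ with $0<|p|\le2^{N/4}$.*

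**Proof.** Put $\rho=m^{3/2}/\log m$. We first show that only $2^{o(N)}$ integer matrices $E$ have $\|E\|_*\le\rho$.

Let $r=\lceil m/\log^{3/2}m\rceil$, and split the singular value decomposition of $E$ after its $r$ largest terms. Each remaining singular value is at most $\rho/r$. The tail therefore has squared Frobenius norm at most $\rho^2/r=o(N)$.

The head can be written as $\sum_{i\le r}u_iv_i^T$, with all entries of $u_i,v_i$ in $[-m,m]$. Rounding these entries to multiples of $m^{-3}$ changes the head by $O(1)$ in Frobenius norm. There are at most $(2m^4+1)^{r(2m+1)}=2^{o(N)}$ rounded heads.

Two matrices $E$ with the same rounded head differ by an integer matrix of squared Frobenius norm at most some integer $b=o(N)$. The absolute values of its entries then sum to at most $b$. There are at most $2^b\binom{N+b}{b}=2^{o(N)}$ such differences, which proves the count.

Now put $\varphi(G)=\sum_{k=1}^N2^{N-k}G_{kk}$, reading the two indices modulo $m$ and $m+1$. Then $\varphi(SG)\equiv2\varphi(G)\pmod{2^N-1}$ for integer $G$. So $E=pH-2G+SG$ implies

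$$p\,\varphi(H)\equiv\varphi(E)\pmod{2^N-1}. \tag{8}$$

The map $\varphi$ takes the $0/1$ matrices bijectively onto $\{0,\dots,2^N-1\}$. For fixed $p\ne0$ and $E$, at most $|p|$ residues satisfy (8), and hence at most $2|p|$ matrices $H$ do. Summing over $p$ and $E$, we find that (7) fails for at most $2^{N/2+o(N)}<2^N$ matrices $H$. □

## 5. A face of $\operatorname{conv}(\mathscr R_n)$

Fix $H$ as in Lemma 4.2, and put $L=\lfloor\log N\rfloor$. We consider $0/1$ vectors $z$ whose variables are divided into *cells*. There are four large cells

$$(x^h,y^h)\in\{0,1\}^m\times\{0,1\}^{m+1},\qquad h=0,1,2,3 .$$

The other variables are $s_0,\dots,s_3$ and $\pi_{lh}$, where $0\le l\le L$ and $h=1,2,3$. Each of these is a cell by itself. Put

$$M(\pi)=\sum_{l=0}^L2^l(\pi_{l1}+\pi_{l2}-\pi_{l3}).$$

Let $V$ consist of the vectors of the following four types. In type $j$, the variable $s_j$ is $1$ and the other three $s$-variables are $0$. The pair $(x,y)$ is arbitrary, and $\tilde x_i=x_{i-1}$, $\tilde y_i=y_{i-1}$.

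| Type | $(x^0,y^0)$ | $(x^1,y^1)$ | $(x^2,y^2)$ | $(x^3,y^3)$ | Condition on $\pi$ |
|---|---|---|---|---|---|
| 0 | $(x,y)$ | $0$ | $0$ | $0$ | $M(\pi)=x^THy$ |
| 1 | $0$ | $(x,y)$ | $0$ | $(x,y)$ | $\pi=0$ |
| 2 | $0$ | $0$ | $(x,y)$ | $(x,y)$ | $\pi=0$ |
| 3 | $(x,y)$ | $(x,y)$ | $(x,y)$ | $(\tilde x,\tilde y)$ | $\pi=0$ |

Since $S$ is a permutation, there is a real matrix $A$ with $2A-SA=H$. Also $\tilde x^TA\tilde y=x^T(SA)y$. Checking the four types shows that

$$F(z)=(x^0)^THy^0-(x^1)^TAy^1-(x^2)^TAy^2+(x^3)^TAy^3-M(\pi) \tag{9}$$

vanishes on $V$.

It is known that a computation can be encoded in a face by means of auxiliary bits; see, for example, Fiorini *et al.* [11]. We also need to control what a pair of auxiliary bits reveals about $z$. For this we use Shamir's secret sharing [12] in the manner of Ben-Or *et al.* [13]. The idea of protecting a computation against the inspection of a few wires is that of Ishai *et al.* [14].

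**Theorem 5.1.** *There is an absolute constant $\kappa>0$ such that the following holds for all large $n$, with $m=\lfloor\kappa n/\log^2n\rfloor$. There are a face $\Phi$ of $\operatorname{conv}(\mathscr R_n)$, whose vertices have two classes, and relations $R(z)\in\Phi$ for $z\in V$, with these properties.*

(i) *The entries of all the $R(z)$ have a common denominator at most $2^n$.*

(ii) *There are fixed vectors $R_*\in\mathbb R^d$ and $D_\mu\in\mathbb Z^d$, with $\|D_\mu\|_\infty\le32$, such that*

$$R(z)=R_*+\frac1{16}\sum_\mu\mu(z)D_\mu\qquad(z\in V). \tag{10}$$

*Here $\mu$ runs over the multilinear monomials of degree one or two whose variables lie in a single cell.*

(iii) *Let $D$ be the vector $D_\mu$ for $\mu=\pi_{L3}$. If $R\in\Phi$ and $\delta\ne0$, then $R+\delta D\notin\Phi$.*

**Proof.** *Step 1: Equations which define faces.* Impose $r_{12}=0$, and then $r_{1v}+r_{2v}=1$ for all $v>2$. This defines a face of $\operatorname{conv}(\mathscr R_n)$. Its vertices correspond to the arbitrary choices of bits $\xi_v=r_{1v}$, $v>2$. At these vertices

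$$r_{uv}=1-\xi_u-\xi_v+2\xi_u\xi_v ,$$

so every quadratic polynomial in the bits is an affine function of $R$. The zeros of a quadratic polynomial which is non-negative on all bit vectors are therefore the vertices of a face.

We may thus impose any linear equation, by squaring it. We may also impose $\xi_3=\xi_4\xi_5$, or the same equation for any other three bits, by using $3\xi_3+\xi_4\xi_5-2\xi_3\xi_4-2\xi_3\xi_5$.

Choose a prime $q$ with $5N<q\le10N$, and store elements of $\mathbb F_q$ as binary integers. An affine combination of $O(m)$ stored elements, with coefficients in $\{0,\dots,q-1\}$, is computed by one linear equation

$$\text{combination}=\text{result}+q\cdot\text{quotient}.$$

This takes $O(\log m)$ new bits. A product is computed in the same way from the products of the binary digits, and takes $O(\log^2m)$ new bits. Every solution of these equations computes correctly modulo $q$. When we construct solutions, we always use least non-negative residues, so the new bits are functions of the inputs to the operation.

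*Step 2: The face.* Let $I$ consist of the indices of the variables $z_i$, together with one extra *reference index* for each cell. Write $i^\circ$ for the reference index of the cell of $i$. Three sign vectors $a^1,a^2,a^3\in\{\pm1\}^I$ determine

$$\sigma_i=a^1_ia^2_ia^3_i,\qquad z_i=\frac{1-\sigma_i\sigma_{i^\circ}}2 . \tag{11}$$

For a reference index this gives $z_i=0$.

The set $V$ is defined by $\sum s_j=1$ and by the equations of each type $j$ multiplied by $s_j$. These are $O(m)$ integer polynomial equations of degree at most three. Their values on $0/1$ vectors are smaller than $q$ in absolute value, so they may be read modulo $q$. After substituting (11), they become equations $g_j(a)=0$ over $\mathbb F_q$, of degree at most $18$ in $a=(a^1,a^2,a^3)$.

All the $g_j$ can be evaluated at any point over $\mathbb F_q$ with a total of $O(m)$ products and affine combinations. In particular, $x^THy$ takes $m$ combinations for $Hy$, then $m$ products and one sum.

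Introduce vectors $b^h,\hat b^h\in\mathbb F_q^I$ for $h=1,2,3$, and put

$$a^h(\lambda)=a^h+\lambda b^h+\lambda^2\hat b^h .$$

Introduce also three families $\phi^h=(\phi^h_j)_j$ of polynomials in $\lambda$ over $\mathbb F_q$, of degree at most $36$ and with constant term zero. We require

$$g_j(a(k))=\phi^1_j(k)+\phi^2_j(k)+\phi^3_j(k)\qquad\text{for all } j \text{ and } k=1,\dots,37. \tag{12}$$

The bits which implement this system fall into the following groups.

(a) For each $i\in I$, a group $B_i$ contains the bits of $a^1_i,a^2_i,a^3_i$, the bit of $\sigma_i$, and a carry bit. A bit $\xi$ represents the sign $1-2\xi$. The sum of the first three bits must equal the fourth plus twice the carry.

(b) For each $h$, a group stores $b^h,\hat b^h$ and computes $a^h(1),\dots,a^h(37)$.

(c) For each $h$, a group stores the coefficients of $\phi^h$ and computes its values at $1,\dots,37$.

(d) For each $k$, a group checks (12) from $a(k)$ and the values $\phi^h_j(k)$.

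There are $O(m\log^2m)$ bits, which is at most $n-2$ if $\kappa$ is small enough. Set the unused bits to zero. Let $\Phi$ be the resulting face.

At a vertex of $\Phi$, the two sides of (12) are values of polynomials of degree at most $36$ which agree at $37$ points. Their constant terms therefore agree, so $g_j(a)=0$ for all $j$. Thus every vertex of $\Phi$ determines through (11) a vector $z\in V$.

*Step 3: The relations $R(z)$.* Given $z\in V$, choose the reference signs, the vectors $a^1,a^2$, all the $b^h,\hat b^h$, and the families $\phi^1,\phi^2$, independently and uniformly. Then (11) determines $\sigma$ and $a^3$. Put

$$\phi^3_j(\lambda)=g_j(a(\lambda))-\phi^1_j(\lambda)-\phi^2_j(\lambda).$$

Its constant term is zero because $z\in V$. We obtain a random vertex of $\Phi$, and we let $R(z)$ be its expectation. The number of equally likely choices does not depend on $z$. Distinct choices give distinct vertices, so this number is at most $2^n$. This proves (i).

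*Step 4: Pairs of bits.* By a *view* we mean a list consisting of:

- two of the three triples $(a^h,b^h,\hat b^h)$;
- the values of the remaining curve $a^h(\lambda)$ at two distinct points of $\{1,\dots,37\}$;
- two of the three families $\phi^h$.

Conditionally on $\sigma$, every view is uniformly distributed. Indeed, any two of $a^1,a^2,a^3$ are independent and uniform. The two values of the remaining curve are uniform because $(b,\hat b)\mapsto(kb+k^2\hat b,\ k'b+k'^2\hat b)$ is invertible for distinct non-zero $k,k'$. Finally, given all the curves, any two of the families $\phi^h$ are independent and uniform.

Any two groups of kinds (b)–(d) are functions of one suitably chosen view. For a group of kind (d), the missing values $\phi^h_j(k)$ are recovered from (12). A group $B_i$ is a function of any view together with $\sigma_i$.

For every $z\in V$, each $\sigma_i$ is uniform, and signs belonging to different cells are independent. Consequently the joint distribution of two bits does not depend on $z$, except possibly when they lie in groups $B_i,B_j$ with $i\ne j$ in the same cell. This includes the constant bits, among them $\xi_1=1$ and $\xi_2=0$.

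In the exceptional case the two bits are independent given $\sigma$. Regarded as signs, they have conditional means $\alpha+\beta\sigma_i$ and $\alpha'+\beta'\sigma_j$, with constants that do not depend on $z$. Each conditional mean is an average of four signs, so $\beta,\beta'\in\frac14\mathbb Z\cap[-1,1]$. The corresponding entry of $R(z)$ is the probability that the bits agree, namely

$$\tfrac12\big(1+\alpha\alpha'+\beta\beta'(1-2z_i)(1-2z_j)\big). \tag{13}$$

Expanding (13) defines the vectors $D_\mu$ and proves (ii).

*Step 5: The direction $D$.* Let $\hat r_{ij}$ denote the coordinate of $R$ between the points carrying $\sigma_i$ and $\sigma_j$. At the vertices of $\Phi$, for distinct variables $z_i,z_j$ of one cell,

$$z_i=1-\hat r_{ii^\circ},\qquad 2z_iz_j=z_i+z_j-1+\hat r_{ij}.$$

Substitution in (9) gives an affine function $\hat F(R)$ which vanishes on $\Phi$.

Let $z_i$ be the variable $\pi_{L3}$. By (13), $D$ is supported on pairs between $B_i$ and $B_{i^\circ}$. The only such coordinate in $\hat F$ is $\hat r_{ii^\circ}$, whose coefficient is $-2^L$. The entry of $D$ there is $-16$. Hence $\hat F(R+\delta D)=2^{L+4}\delta$ for $R\in\Phi$, which proves (iii). □

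## 6. A lower bound for the rank

Let $P$ be a relaxation with integer points $\mathscr S$, and retain the notation of Section 5. Then $\Phi\subseteq\operatorname{conv}(\mathscr S)$.

We define $K=3L+7$ probability distributions on $V$. The first four choose $(x,y)$ uniformly in each of the four types. In type 0, the $\pi_{l1}$ are taken to be the binary digits of $x^THy$, and the other $\pi$-variables are zero.

The remaining distributions are point masses at vectors of type 0 with $x=0$ and $y=0$. Their sets of non-zero $\pi$-variables are

$$\emptyset;\qquad\{\pi_{l1},\pi_{l3}\},\ \{\pi_{l2},\pi_{l3}\}\quad(l\le L);\qquad\{\pi_{l1},\pi_{l2},\pi_{l+1,3}\}\quad(l<L). \tag{14}$$

Each of these has $M(\pi)=0$, as required.

Let $R_0\in\Phi$ be the mean of $R(z)$ under the equal mixture of the $K$ distributions. For large $n$, its entries have a common denominator at most $2^n\cdot2^{2m+1}K\le4^n$. Put

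$$\operatorname{gap}(w)=\max_{R\in\mathscr S}w\cdot R-w\cdot R_0\ge0,\qquad\gamma=\frac{m^{3/2}}{\log^5m},\qquad T=2^{N/5}.$$

**Theorem 6.1.** *For all large $n$, every $w\in\mathbb Z^d$ with $\operatorname{gap}(w)\le\gamma$ satisfies $|w\cdot D|\le N$ or $|w\cdot D|>T$.*

**Proof.** The function

$$f(z)=16\Big(\max_{R\in\mathscr S}w\cdot R-w\cdot R(z)\Big)$$

is non-negative on $V$. Its mean under the mixture is $16\operatorname{gap}(w)$. Its mean under each of the $K$ distributions is therefore at most $\Gamma=16K\gamma$.

By (10), $f$ is a constant plus a sum of integer polynomials of degree at most two, one for each cell. Let $G_h$ be the integer matrix of coefficients of the monomials $x^h_iy^h_j$. Let $\tau_{lh}$ be the coefficient of $\pi_{lh}$. In particular $\tau_{L3}=-w\cdot D$.

At the vectors (14), $f$ lies in $[0,\Gamma]$. Subtracting its value at the first of them gives

$$|\tau_{l1}+\tau_{l3}|\le\Gamma,\qquad|\tau_{l2}+\tau_{l3}|\le\Gamma,\qquad|\tau_{l1}+\tau_{l2}+\tau_{l+1,3}|\le\Gamma .$$

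Hence $|\tau_{l+1,3}-2\tau_{l3}|\le3\Gamma$. Put $\theta=2^{-L}\tau_{L3}$. Downward induction on $l$ gives $|\tau_{l3}-2^l\theta|\le3\Gamma$, and so

$$|\tau_{l1}+2^l\theta|\le4\Gamma\qquad(0\le l\le L). \tag{15}$$

On the support of the first distribution, $f=f_0(x,y)+\sum_l\tau_{l1}\pi_{l1}$, where $f_0$ has degree at most two and coefficient matrix $G_0$. There $\sum_l2^l\pi_{l1}=x^THy$. By (15), the polynomial

$$f_0(x,y)-\theta\,x^THy+4(L+1)\Gamma$$

lies between $f$ and $f+8(L+1)\Gamma$. Lemma 4.1 gives

$$\|G_0-\theta H\|_*\le8(8L+9)\Gamma. \tag{16}$$

In types 1, 2 and 3, $f$ is itself a polynomial of degree at most two in $(x,y)$. No monomial in (10) involves two cells, so Lemma 4.1 gives

$$\|G_1+G_3\|_*\le8\Gamma,\qquad\|G_2+G_3\|_*\le8\Gamma,\qquad\|G_0+G_1+G_2+SG_3\|_*\le8\Gamma. \tag{17}$$

From (16) and (17),

$$\|\theta H-2G_3+SG_3\|_*\le(64L+96)\Gamma=O\!\left(\frac{m^{3/2}}{\log^3m}\right).$$

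By Dirichlet's approximation theorem, there are integers $j,p$ with $1\le j\le\lceil4\log m\rceil$ and $|j\theta-p|\le1/(4\log m)$. Since $\|H\|_*\le\sqrt{mN}\le2m^{3/2}$, for large $m$ we obtain

$$\|pH-2(jG_3)+S(jG_3)\|_*\le O\!\left(\frac{m^{3/2}}{\log^2m}\right)+\frac{m^{3/2}}{2\log m}\le\frac{m^{3/2}}{\log m}.$$

By Lemma 4.2, either $p=0$ or $|p|>2^{N/4}$. In the first case $|w\cdot D|=2^L|\theta|\le N$. In the second, $|w\cdot D|\ge|\theta|\ge(2^{N/4}-1)/j>T$. □

We now follow a point along a line through the successive closures. This way of bounding the rank comes from [7] and [9]; its connection with Diophantine approximation is due to [9].

**Theorem 6.2.** *There is an absolute constant $C_1>0$ such that the following holds for all large $n$. If a relaxation $P$ is defined by inequalities $w\cdot R\le\beta$ with $w\in\mathbb Z^d$ and*

$$\|w\|_\infty\le2^{n^2/\log^5n}, \tag{18}$$

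*then $\operatorname{rk}(P)\ge C_1n^{7/2}/\log^{12}n$.*

**Proof.** Suppose that $R_0+\delta D$ and $R_0-\delta'D$ both lie in $\operatorname{conv}(\mathscr R_n)$ for some $\delta,\delta'>0$. Then both lie in the face $\Phi$, contrary to Theorem 5.1(iii). Replacing $D$ by $-D$ if necessary, which does not affect Theorem 6.1, we may assume that

$$R_\delta=R_0+\delta D\notin\operatorname{conv}(\mathscr R_n)\qquad\text{for all }\delta>0. \tag{19}$$

Put $\delta_0=T^{-1/2}$ and $\delta_1=\gamma/T$. Recall that $N$ has order $n^2/\log^4n$.

(i) We claim that for $w\in\mathbb Z^d$ and $\delta_1\le\delta\le\delta_0$,

$$w\cdot R_\delta>\max_{R\in\mathscr S}w\cdot R\quad\Longrightarrow\quad\delta\,w\cdot D\ge\gamma. \tag{20}$$

Otherwise $0\le\operatorname{gap}(w)<\delta\,w\cdot D<\gamma$. Then $0<w\cdot D<T$, so $w\cdot D\le N$ by Theorem 6.1. It follows that $\operatorname{gap}(w)<N\delta_0<4^{-n}$. The bound on the denominator of $R_0$ forces $\operatorname{gap}(w)=0$.

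The vector $w'=(N+1)w$ now also has gap zero, while $N<w'\cdot D\le N(N+1)\le T$. This contradicts Theorem 6.1 and proves (20).

(ii) For each defining inequality of $P$, (18) gives

$$\delta_0|w\cdot D|\le2^{-N/10}\cdot32d\cdot2^{n^2/\log^5n}<\gamma .$$

The inequality is valid on $\mathscr S$, so by (20) it holds at $R_{\delta_0}$. Thus $R_{\delta_0}\in P$.

(iii) Suppose that $R_\delta\in P^{(t)}$ with $\delta_1\le\delta\le\delta_0$, and put $\delta'=(1-1/\gamma)\delta$. We show that $R_{\delta'}\in P^{(t+1)}$. Let $w\in\mathbb Z^d$, and let $\alpha$ and $\beta$ be its maxima on $\mathscr S$ and on $P^{(t)}$.

If $w\cdot R_\delta\le\alpha$, then $w\cdot R_{\delta'}\le\alpha\le\lfloor\beta\rfloor$, because $R_{\delta'}$ lies between $R_0$ and $R_\delta$. Otherwise (20) gives

$$w\cdot R_{\delta'}=w\cdot R_\delta-\frac{\delta\,w\cdot D}{\gamma}\le\beta-1\le\lfloor\beta\rfloor .$$

So $R_{\delta'}$ satisfies all the inequalities (3) for $P^{(t)}$.

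(iv) For large $n$ and $t\le\gamma N/25$,

$$(1-1/\gamma)^t\ge4^{-t/\gamma}\ge2^{-2N/25}\ge\gamma\,2^{-N/10}=\delta_1/\delta_0 .$$

By (ii) and (iii), each such $P^{(t)}$ contains a point $R_\delta$ with $\delta>0$. In view of (19),

$$\operatorname{rk}(P)>\frac{\gamma N}{25}\ge\frac{m^{7/2}}{25\log^5m}\ge C_1\frac{n^{7/2}}{\log^{12}n}.\qquad\square$$

Theorems 3.3 and 6.2 together give (1) and its extensions.

**Corollary.** *For all large $n$, each of the following polytopes has Chvátal rank between $C_1n^{7/2}/\log^{12}n$ and $C_2n^{7/2}\log n$.*

(a) *The polytope $\mathscr R_\triangle$.*

(b) *For $2\le c<n$, the polytope of those $R\in\mathscr R_\triangle$ whose entries sum to at least $1$ over the pairs in any set of $c+1$ points. For $c=2$, the substitution $r_{ij}\mapsto1-r_{ij}$ turns this into the metric polytope, whose integer hull is the cut polytope, and preserves the rank.*

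(c) *For $3\le k\le n/\log^3n$, the polytope of relations all of whose $k\times k$ principal submatrices lie in $\operatorname{conv}(\mathscr R_k)$.*

**Proof.** The integer points are all the equivalence relations in (a) and (c), and those with at most $c$ classes in (b). So each polytope is a relaxation. In (a) and (b) the defining coefficients are $0$ and $\pm1$. In (c), the bound (6) in dimension $\binom k2$ gives coefficients of absolute value at most $k^{k^2/2}\le2^{n^2/\log^5n}$. Thus (18) holds in every case. The substitution in (b) preserves the rank because it is an affine bijection of $\mathbb Z^d$. □

## 7. Conclusions

Max-△ transitivity characterizes convex decomposability on three points. On $n$ points, it yields a complete characterization after $n^{7/2+o(1)}$ rounds of rounding, and the exponent $7/2$ is exact. The exponent stays the same when the number of clusters is limited, and when decomposability is assumed in advance on all subsets of at most $n/\log^3n$ points.

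The lower bound is asymptotic, and the matrix $H$ behind it is obtained by counting. It remains open to find such a matrix explicitly, and to close the gap between the logarithmic factors in (1).
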